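# How Many Nuisances Does a Conditional Distributional Treatment Effect Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional treatment effects on super-quantiles and $f$-risks can be learned from two or three nuisance functions per arm, with an error that is quadratic in the nuisance errors. For most other risk measures, such as the Gini risk, debiasing uses the entire conditional distribution. We ask what is possible with $m$ nuisance functions, each learned to accuracy $\epsilon$, when the analyst chooses both the nuisances and the estimator. For every smooth spectral risk other than the mean, the minimax error for the average effect is of order $n^{-1/2}+\epsilon^2+\epsilon/m^2$. If the nuisances must solve moment equations, the last term becomes $1/m^2$. At $\epsilon=n^{-1/4}$, root-$n$ estimation therefore takes order $n^{1/8}$ nuisances in general and order $n^{1/4}$ with moment equations. An explicit pseudo-outcome attains these rates and supports inference on linear projections. For an arbitrary regular statistic, we show that the best coefficient of $\epsilon$ is twice the manifold width of its influence functions, up to replacing $m$ by $3m+3$. We determine this width up to constants for every spectral risk with bounded spectrum, and show that it is $O(m^{-2})$ for every regular coherent risk with bounded likelihood ratios.

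## 1 INTRODUCTION

A conditional distributional treatment effect (CDTE) measures how treatment changes a statistic of the outcome distribution among units with given covariates. Kallus and Oprescu (2023) learn CDTEs by fitting a short list of nuisance functions, forming a pseudo-outcome, and regressing it on covariates. For a super-quantile, the list is a quantile and a tail average. For an $f$-risk, it is the risk and two dual variables. Nuisance errors of size $\epsilon$ then cause a bias of order only $\epsilon^2$.

These lists are short because the influence functions involved depend on the distribution through a few numbers. That is unusual. The influence function of the Gini risk, the expected maximum of two independent outcomes, determines the whole distribution. An analyst who fits finitely many nuisance functions must therefore discard something. Which functions should be fitted, and how much robustness can $m$ of them buy?

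We treat the choice of nuisances as part of the minimax problem. For smooth spectral risks, we find the optimal error as a function of the sample size, the nuisance accuracy, and the number of nuisances. Nuisances defined by moment equations leave an error of order $m^{-2}$, even when they are known exactly and the sample is arbitrarily large. One nuisance of a different kind reduces this to $\epsilon m^{-2}$. No other choice of nuisances or estimator does better, even in a randomized experiment with a constant CDTE.

We then explain the exponent for general statistics. The unavoidable first-order error measures how well the influence function can be reconstructed from $m$ numbers that depend continuously on the distribution.

## 2 PROBLEM SETUP

We observe $n$ independent copies of $Z=(X,A,Y)$, with $X\in[0,1]^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. The propensity $e^*(x)=\mathbb P(A=1\mid X=x)$ lies in $[c_1,1-c_1]$ for a fixed $c_1\in(0,1/2]$. Let $F_{a,x}$ be the law of $Y$ given $A=a$ and $X=x$. Under consistency and unconfoundedness, this is the conditional law of the potential outcome $Y(a)$.

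Fix $B\ge2$, and let $\mathcal P$ be the laws on $[0,1]$ with density between $1/B$ and $B$. We assume $F_{a,x}\in\mathcal P$ and impose no smoothness in $x$. For a statistic $\kappa:\mathcal P\to\mathbb R$, put
$$\mathrm{CDTE}(x)=\kappa(F_{1,x})-\kappa(F_{0,x}),\qquad \theta=\mathbb E[\mathrm{CDTE}(X)].$$
We state minimax results for $\theta$, the projection of the CDTE onto constants, and then draw consequences for the function and its other projections.

**Notation.** We identify a law $F$ with its distribution function and write $Q_F$ for its quantile function. The uniform law is $U$. The $L^p[0,1]$ distance between the densities of $F$ and $G$ is $d_p(F,G)$. For functions of the data, $\|\cdot\|$ is the $L_2$ norm. For bounded $g$, let $[g]=\frac12(\sup g-\inf g)$, so that $|\int g\,d(F-G)|\le[g]\,d_1(F,G)$. Constants in $\lesssim$ and $\asymp$ may depend on $\kappa,B,c_1$, but never on $n,\epsilon,m$.

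## 3 STATISTICS AND THEIR NUISANCE SYSTEMS

**Definition 1 (Regular Statistics).** A statistic is *regular* if there is a uniformly continuous map $F\mapsto g_F$ from $(\mathcal P,d_1)$ to $C[0,1]$, with bounded and equicontinuous range, such that
$$\kappa(G)-\kappa(F)=\int_0^1\!\!\int g_{F+t(G-F)}\,d(G-F)\,dt .\tag{1}$$

Up to an additive constant, $g_F$ is the influence function of $\kappa$ at $F$.

**Definition 2 (Nuisance Systems).** For $p\in[1,\infty]$, let $\mathcal H_m^p$ consist of all maps $h:\mathcal P\to\mathbb R^m$ with $|h(F)-h(G)|_\infty\le d_p(F,G)$. The associated nuisance functions are $h_a^*(x)=h(F_{a,x})$. A system is of *moment type* if its level sets are convex.

The Lipschitz condition fixes units. Without it, one could shrink nuisance errors by rescaling $h$. After suitable scaling, bounded means, quantiles and super-quantiles are admissible for every $p$. Larger $p$ admits more systems.

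A system defined as the unique solution of moment equations, or as the unique minimizer of an expected loss, is of moment type. This includes the nuisances $(\nu,\alpha)$ of Kallus and Oprescu (2023) when they are uniquely defined, since both of their defining equations are linear in $F$.

**Definition 3 (Minimax Error).** Given $h$ and fixed estimates $\hat h_0,\hat h_1$ and $\hat e\in[c_1,1-c_1]$, let $\mathcal M$ be the laws of $Z$ from Section 2 that satisfy
$$\|\hat e-e^*\|\le\epsilon,\qquad \big\|\,|\hat h_a-h_a^*|_\infty\big\|\le\epsilon\quad(a=0,1).$$
Define
$$R_m^p(n,\epsilon)=\inf_{h\in\mathcal H_m^p}\ \sup_{\hat e,\hat h_0,\hat h_1}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal M}\ \mathbb E_P|\hat\theta-\theta(P)|,$$
where $\hat\theta$ is any function of the sample and the estimates, and empty models are ignored. Define $R_m^{p,\mathrm{mom}}$ in the same way, with $h$ restricted to moment type.

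The system $h$ may depend on $n$ and $\epsilon$. The propensity is not counted among the $m$ nuisances.

### 3.1 Example 1: Spectral Risks

Let $\sigma\ge0$ be bounded and nondecreasing on $[0,1]$, with integral one. The spectral risk with spectrum $\sigma$ (Acerbi, 2002) is
$$\kappa(F)=\int_0^1Q_F(u)\sigma(u)\,du=\int_0^1\Psi(F(y))\,dy,\qquad\Psi(u)=\int_u^1\sigma .\tag{2}$$
The super-quantile has $\sigma(u)=\mathbb I[u\ge\tau]/(1-\tau)$, and the Gini risk has $\sigma(u)=2u$.

Let $\mu$ be the Stieltjes measure of $\sigma$ on $(0,1)$. Integration by parts gives (1) with
$$g_F(y)=\int_0^y\sigma(F(t))\,dt=\sigma(0+)\,y+\int(y-Q_F(u))_+\,\mu(du).\tag{3}$$
Since $\|Q_F-Q_G\|_\infty\le B\,d_1(F,G)$, every such statistic is regular.

### 3.2 Example 2: Coherent Risks with Bounded Likelihood Ratios

More generally, consider a law-invariant risk $\sup_{W\in\mathcal W}\mathbb E[WY]$ on an atomless probability space, where each $W\in\mathcal W$ satisfies $\mathbb EW=1$ and $0\le W\le\Lambda$. We call it a *$\Lambda$-bounded coherent risk*. Example 1 is of this form with $\Lambda=\sigma(1)$. Unlike in Example 1, regularity is not automatic here.

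## 4 RELATED LITERATURE

**Learning CDTEs.** Kallus and Oprescu (2023) extend the DR-Learner of Kennedy (2023) to statistics defined by finitely many moment equations. Chetverikov et al. (2025) debias regressions of weighted quantile averages, and Escanciano and Gazzei (2026) treat general functionals of conditional distributions. The latter two works take a whole conditional distribution as the nuisance. We determine the cost of replacing it by $m$ functions of the covariates.

**Structure-agnostic lower bounds.** Treating nuisance estimates as black boxes with given error bounds follows Balakrishnan et al. (2023). They and Jin and Syrgkanis (2025) prove that first-order debiasing is rate-optimal for a specified list of nuisances. Our bounds hold over all lists of a given length. The hidden-strata argument in Lemma 1 is standard and goes back at least to Robins and Ritov (1997).

**Elicitation complexity.** Fissler and Ziegel (2016) and Frongillo and Kash (2021) count the parameters needed to obtain a statistic exactly by minimizing a loss, including for finite mixtures of super-quantiles. Embrechts et al. (2021) characterize coherent Bayes risks with a scalar minimizer. These are results on exact representation. We quantify the error when the count is too small, and we allow nuisances that no single-observation loss elicits. Our extra nuisance for the Gini risk is a two-observation property in the sense of Casalaina-Martin et al. (2017).

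**Nonlinear approximation.** Manifold widths, and their lower bounds through the Borsuk–Ulam theorem, are due to DeVore et al. (1989). We also borrow three classical devices: antipodal arguments on faces of a cube (cf. Stesin, 1975), adaptive partitions (Birman and Solomyak, 1967), and shifted grids (Kolmogorov, 1957).

## 5 PSEUDO-OUTCOME REGRESSION WITH $m$ NUISANCES

Our explicit method applies under the following condition.

**Assumption 1 (Smooth Spectrum).** The statistic is a spectral risk whose spectrum is nonconstant and $L$-Lipschitz. A version of $\sigma'$ has total variation $V<\infty$.

This covers the Gini risk, the expected maximum of any fixed number of at least two draws, and exponential spectra.

Divide $[0,1]$ into $k$ equal bins $J_1,\dots,J_k$. Define
$$b_j(y)=\min\{1,(j-ky)_+\},\qquad p_j(F)=\mathbb E_F\,b_j(Y)=k\int_{J_j}F(y)\,dy.$$
The binned risk $k^{-1}\sum_j\Psi(p_j(F))$ is a moment statistic and can be debiased in the usual way. It differs from $\kappa(F)$ by order $k^{-2}$. In the spirit of Sheppard's correction for grouped data, we make this difference a nuisance of its own:
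$$s(F)=\frac{k^2}{C_0}\Big(\kappa(F)-\frac1k\sum_{j=1}^k\Psi(p_j(F))\Big),\qquad C_0=B(L+V).$$
The key fact is that $s$ remains 1-Lipschitz despite the magnification by $k^2$.

**Definition 4 (Corrected Pseudo-Outcome).** Take $h=(p_1,\dots,p_k,s)$, so that $m=k+1$. Clip the estimates so that $\hat p_j\in[0,1]$ and $\hat s\in[-B/2,0]$, and set
$$\hat\kappa=\frac1k\sum_j\Psi(\hat p_j)+\frac{C_0\hat s}{k^2},\qquad \ell(y,\hat h)=\hat\kappa-\frac1k\sum_j\sigma(\hat p_j)\big(b_j(y)-\hat p_j\big).$$
The pseudo-outcome is
$$\psi=\hat\kappa_1(X)-\hat\kappa_0(X)+\frac{A-\hat e(X)}{\hat e(X)(1-\hat e(X))}\Big(\ell(Y,\hat h_A(X))-\hat\kappa_A(X)\Big).\tag{4}$$

### 5.1 The Learning Algorithm

We use the cross-fitting scheme of Kallus and Oprescu (2023).

**Algorithm 1.**
1. Split the sample into a fixed number of folds of equal size, at least two.
2. For each fold, fit $\hat e,\hat h_0,\hat h_1$ on the remaining data and evaluate (4) on that fold.
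3. Regress the resulting pseudo-outcomes on the covariates.

### 5.2 Nuisance Estimation

Each $p_j$ is a mean regression of a bounded response. The correction $s$ is different. For the Gini risk,
$$C_0\,s(F)=-k^2\,\mathbb E\sum_j\int_{J_j}\big(\mathbb I[Y\le t]-b_j(Y)\big)\big(\mathbb I[Y'\le t]-b_j(Y')\big)\,dt,$$
where $Y,Y'\sim F$ are independent. This kernel is at most $k$ in absolute value and vanishes unless $Y$ and $Y'$ share a bin. Its U-statistic from $N$ draws therefore has variance $O(1/N+k/N^2)$. Within a covariate stratum of size $N\ge k$, the correction can thus be estimated at the same rate as a bounded mean.

## 6 GUARANTEES FOR LEARNING

We begin with the bias of the pseudo-outcome.

**Theorem 1 (Conditional Bias).** *Under Assumption 1, $(p_1,\dots,p_k,s)\in\mathcal H_{k+1}^1$. For fixed estimates, write $\delta_a^2=k^{-1}\sum_j(\hat p_{a,j}-p^*_{a,j})^2$. Then, pointwise in $X$,*
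$$\big|\mathbb E[\psi\mid X]-\mathrm{CDTE}(X)\big|\lesssim\sum_{a=0}^1\Big(\delta_a^2+|\hat e-e^*|\,\delta_a+\frac{|\hat s_a-s_a^*|}{k^2}\Big).$$

The last term is linear in a nuisance error. Our first main result says that it cannot be improved.

**Theorem 2 (Minimax Rate).** *Under Assumption 1, for all $n,m\ge1$, $\epsilon\in[0,1]$ and $p\in[1,\infty]$,*
$$R_m^p(n,\epsilon)\asymp\frac1{\sqrt n}+\epsilon^2+\frac{\epsilon}{m^2},\qquad R_m^{p,\mathrm{mom}}(n,\epsilon)\asymp\frac1{\sqrt n}+\epsilon^2+\frac1{m^2}.$$
*Apart from the term $n^{-1/2}$, the lower bounds remain valid when $X$ is known to be uniform, $e^*=1/2$, the nuisance errors are at most $\epsilon$ everywhere, and the CDTE is known to be constant.*

The rates do not depend on $p$, so they do not hinge on which of these distances normalizes the nuisances. The quadratic error $\epsilon^2$ is reached with order $\epsilon^{-1/2}$ nuisances, and not with fewer. Moment-type systems need order $\epsilon^{-1}$.

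**Remark 1.** Because the hard instances have constant CDTE, any learner of the function itself has worst-case $L_2$ error at least of order $\epsilon^2+\epsilon/m^2$, over any model for the CDTE that contains the constants. Conversely, if each nuisance has $L_4$ error at most $\epsilon$, Theorem 1 bounds the $L_2$ bias of the regression target by the same order. The bound passes to its projection onto any closed convex class.

We now turn to general statistics.

**Definition 5 (Influence Width).** For a regular statistic, let
$$w_m=\inf_{\mathsf E,\mathsf D}\ \sup_{F\in\mathcal P}\ \big[g_F-\mathsf D(\mathsf E(F))\big].$$
The encoder $\mathsf E:(\mathcal P,d_1)\to\mathbb R^m$ is uniformly continuous. The decoder $\mathsf D$ is a continuous map from $\mathbb R^m$ to the bounded measurable functions with the supremum norm.

**Theorem 3 (Widths Govern the First-Order Error).** *Let $\kappa$ be regular, $m\ge1$ and $\zeta>0$. There are $\epsilon_0>0$ and $C<\infty$, which may depend on $m$ and $\zeta$, such that for all $n$ and all $\epsilon\le\epsilon_0$,*
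$$R_m^1(n,\epsilon)\ge(2w_m-\zeta)\,\epsilon,\qquad R_{3m+3}^1(n,\epsilon)\le(2w_m+\zeta)\,\epsilon+Cn^{-1/2}.$$
*The upper bound is attained by averaging a pseudo-outcome of the form (4).*

The lower bound is a converse to Neyman orthogonality. An error $o(\epsilon)$ is possible with $m$ nuisances only if $m$ numbers determine the influence function to arbitrary accuracy. The upper bound takes more than a good decoder, since substituting noisy nuisances into a decoder generally causes a first-order error unrelated to $w_m$.

It remains to compute widths. For a spectral risk, define
$$\omega(u,v)=\int_{(u,v)}\min\{t-u,v-t\}\,\mu(dt),\qquad \lambda_m=\min_{0=u_0\le u_1\le\dots\le u_{m+1}=1}\ \max_j\ \omega(u_j,u_{j+1}).$$
Here $\omega(u,v)$ is twice the gap between $\Psi$ and its chord at the midpoint of $[u,v]$. So $\lambda_m$ measures how well $\Psi$ can be interpolated with $m$ free knots.

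**Theorem 4 (Widths of Coherent Risks).** *Let $m\ge1$.*

*(a) Every regular $\Lambda$-bounded coherent risk satisfies $w_m\le25\Lambda/m^2$.*

*(b) Every spectral risk with bounded spectrum satisfies $\lambda_m/4\le w_m\le8B\lambda_m$.*

By (a), the Gini risk has the slowest possible decay in its class. By (b), a spectral risk has $w_m=0$ exactly when it is a mixture of the mean and at most $m$ super-quantiles.

**Remark 2.** Intermediate exponents occur. Let $\sigma$ be twice the Cantor function. Each of the $2^j$ intervals of generation $j$ has $\omega=6^{-j}\omega(0,1)$, and the gaps between them have $\omega=0$. Hence $\lambda_m\asymp m^{-\log_26}$. By Theorem 3, this is also the order of the best coefficient of $\epsilon$.

## 7 GUARANTEES FOR INFERENCE

Let $\phi$ be a bounded feature vector with $\mathbb E[\phi(X)\phi(X)^\top]$ invertible, and let $\gamma^*$ be the coefficient of the projection of the CDTE onto $\phi(X)$. An oracle who knew the propensity and all conditional distributions would use
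$$\psi^*=\mathrm{CDTE}(X)+\frac{A-e^*(X)}{e^*(X)(1-e^*(X))}\Big(g_{F_{A,X}}(Y)-\int g_{F_{A,X}}\,dF_{A,X}\Big).$$

**Theorem 5 (Asymptotic Normality).** *Suppose Assumption 1 holds. Run Algorithm 1 with $m_n\to\infty$ nuisances and least squares on $\phi(X)$. Suppose that, with probability tending to one, the propensity and every nuisance coordinate have $L_2$ error at most $\epsilon_n$ in every fold. If $\epsilon_n^2+\epsilon_n/m_n^2=o(n^{-1/2})$, then*
$$\sqrt n(\hat\gamma-\gamma^*)\rightsquigarrow\mathcal N(0,\Sigma^*),$$
*where $\Sigma^*$ is the sandwich covariance for least squares of $\psi^*$ on $\phi(X)$.*

Suppose $\epsilon_n=n^{-b}$ with $1/4\le b\le1/2$. By Theorem 2, the root-$n$ rate for $\theta$ is attainable exactly when $m_n\gtrsim n^{1/4-b/2}$. Moment-type systems need $m_n\gtrsim n^{1/4}$, however accurately they are learned.

## 8 CONCLUDING REMARKS

The robustness available from finitely many nuisances is governed by the width of the statistic's influence functions. For smooth spectral risks, the trade-off is determined up to constants for all $n$, $\epsilon$ and $m$. It is attained by binned mean regressions and one correction, which reduces the required number of nuisances to its square root. Appendix B describes what the results leave open.

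## References

Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bäuerle, N. and Müller, A. (2006). Stochastic orders and risk measures: Consistency and bounds. *Insurance: Mathematics and Economics*.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Chetverikov, D., Liu, Y., and Tsyvinski, A. (2025). Weighted-average quantile regression. *Journal of Econometrics*.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*.

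Embrechts, P., Mao, T., Wang, Q., and Wang, R. (2021). Bayes risk, elicitability, and the Expected Shortfall. *Mathematical Finance*.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics*.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika*.

Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*.

Kallus, N. and Oprescu, M. (2023). Robust and agnostic learning of conditional distributional treatment effects. *AISTATS*.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*.

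Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.

Stesin, M. I. (1975). Aleksandrov widths of finite-dimensional sets and of classes of smooth functions. *Doklady Akademii Nauk SSSR*.

## A PROOFS OF MAIN THEOREMS

### A.1 Preliminaries

Write $e_1=e$ and $e_0=1-e$. Put $\kappa_a^*=\kappa(F_{a,X})$ and $L_a=\int\ell(y,\hat h_a(X))\,dF_{a,X}(y)$. Any pseudo-outcome of the form (4) satisfies
$$\mathbb E[\psi\mid X]-\mathrm{CDTE}(X)=\sum_a(2a-1)\Big\{(L_a-\kappa_a^*)+\Big(\frac{e_a^*}{\hat e_a}-1\Big)(L_a-\hat\kappa_a)\Big\}.\tag{5}$$

A *configuration* is a finite list of types $i$, with probabilities $\pi_i$ and laws $F_{0,i},F_{1,i}\in\mathcal P$. Its *effect* is $\sum_i\pi_i(\kappa(F_{1,i})-\kappa(F_{0,i}))$.

**Lemma 1 (Hidden Strata).** *Fix $h$ and $z\in\mathbb R^m$. Take two configurations with effects $\theta'$ and $\theta''$. Suppose that all their laws satisfy $|h(F)-z|_\infty\le\epsilon$, and that they have the same mixture $\sum_i\pi_iF_{a,i}$ for each $a$. Given $\hat e\equiv1/2$ and $\hat h_a\equiv z$, every estimator has worst-case error at least $|\theta'-\theta''|/2$, for every $n$.*

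*Proof.* Let $X$ be uniform and $e^*=1/2$. Split the covariate space into $K$ cells of equal volume. Assign independent types to the cells, using either configuration. This defines two priors on $\mathcal M$. Under each, $\theta(P)$ is within $O(K^{-1/2})$ of the configuration's effect in expectation.

With probability at least $1-n^2/K$, the observations occupy distinct cells. On this event the data have the same law under both priors. By the triangle inequality, the average of the two Bayes risks is at least $\frac12(1-n^2/K)|\theta'-\theta''|-O(K^{-1/2})$. Let $K\to\infty$. ∎

If all types within each configuration have the same effect, this proof uses only laws with constant CDTE.

We use the Borsuk–Ulam theorem in the form that a continuous map $S^M\to\mathbb R^M$ takes equal values at some antipodal pair.

**Lemma 2.** *For every continuous $\Phi:[-1,1]^{2M}\to\mathbb R^M$, there is a point $\xi$ with $\Phi(\xi)=\Phi(-\xi)$ and at least $M$ coordinates equal to $\pm1$.*

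*Proof.* Consider the unit sphere in the $(M+1)$-dimensional space of polynomials of degree at most $M$. For each $q$ on this sphere, at least $M$ of the values $q(1),\dots,q(2M)$ are nonzero. By compactness, the $M$-th largest absolute value is bounded below by some $\delta>0$. Let $\xi_j(q)$ be $q(j)/\delta$ clipped to $[-1,1]$. The map $q\mapsto\xi(q)$ is odd and continuous, and at least $M$ of its coordinates are always $\pm1$. Apply Borsuk–Ulam to $\Phi\circ\xi$. ∎

### A.2 Proof of Theorem 1

Each $p_j$ is 1-Lipschitz because $0\le b_j\le1$. Let $\bar F$ be the step function equal to $p_j(F)$ on $J_j$. Then $|F-\bar F|\le B/k$, and $F-\bar F$ integrates to zero on each bin. Put
$$r(F)=\frac{C_0\,s(F)}{k^2}=\int_0^1\big(\Psi(F)-\Psi(\bar F)\big)\,dy.$$
Since $-L\le\Psi''\le0$, we have $-LB^2/(2k^2)\le r\le0$. Thus $s\in[-B/2,0]$, and clipping does not increase any error.

Differentiating along a segment with direction $G-F$ and integrating by parts gives the derivative
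$$\int H_F\,d(G-F),\qquad H_F(y)=\int_0^y\big(\sigma(F)-\sigma(\bar F)\big)\,dt .$$
Let $V_j$ be the variation of $\sigma'$ on the closure of $F(J_j)$, so that $\sum_jV_j\le V$. On $J_j$,
$$\big|\sigma(F)-\sigma(p_j)-\sigma'(p_j)(F-p_j)\big|\le V_jB/k .$$
The linear term integrates to zero, so a complete bin contributes at most $V_jB/k^2$ to $|H_F(y)|$. The one incomplete bin contributes at most $LB/k^2$. Hence $\|H_F\|_\infty\le C_0/k^2$ throughout the convex set $\mathcal P$, and $s$ is 1-Lipschitz for $d_1$.

For the bias, Definition 4 gives
$$\mathbb E_F\ell(Y,\hat h)-\kappa(F)=\frac1k\sum_j\big\{\Psi(\hat p_j)+\Psi'(\hat p_j)(p_j-\hat p_j)-\Psi(p_j)\big\}+\frac{C_0(\hat s-s)}{k^2}.$$
Thus $|L_a-\kappa_a^*|\le L\delta_a^2/2+C_0|\hat s_a-s_a^*|/k^2$. Also $|L_a-\hat\kappa_a|\le\sigma(1)\delta_a$. Substituting in (5) proves the claim. ∎

### A.3 Proof of Theorem 2

Since $\mathcal H_m^1\subseteq\mathcal H_m^p\subseteq\mathcal H_m^\infty$, it suffices to prove the upper bounds for $p=1$ and the lower bounds for $p=\infty$.

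**Upper bounds.** The pseudo-outcome is bounded uniformly in $k$, so its sample mean has standard deviation $O(n^{-1/2})$. For $m\ge2$, take $k=m-1$. Theorem 1 and Cauchy–Schwarz bound the bias by $O(\epsilon^2+\epsilon/m^2)$. For $m=1$, take $h=\kappa/\sigma(1)$ and average the clipped plug-in estimate, whose bias is $O(\epsilon)$.

For moment-type systems, take $k=m$ and $h=(p_1,\dots,p_m)$, and put $\hat s=0$. Since $|s|\le B/2$, the bias is $O(\epsilon^2+m^{-2})$.

For the lower bounds, fix $h\in\mathcal H_m^\infty$.

**Step 1: Sampling error.** Choose $F,G\in\mathcal P$ with $\kappa(F)\ne\kappa(G)$. Let arm 0 always have law $F$. Let arm 1 have law $F$ on one half of the covariate space and $G$ on the other. Supply the exact nuisances. Now give the second half probability $1/2\pm1/(4\sqrt n)$. The two sample laws have bounded Kullback–Leibler divergence, and their values of $\theta$ differ by order $n^{-1/2}$. Le Cam's two-point bound gives the first term.

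**Step 2: Perturbations.** The function $\sigma'$ has bounded variation and is positive on a set of positive measure, so it is positive at some continuity point. Hence $\sigma'\ge c_2>0$ on an interval $[u_0,u_1]\subset(0,1)$. In particular, $\sigma(u_1)>0$.

For $I=[y_0,y_0+l]$, define
$$T_I(y)=\frac l{4\pi}\sin^2\!\Big(\frac{\pi(y-y_0)}l\Big)\mathbb I[y\in I].$$
Then $|T_I'|\le1/4$ and $\int T_I^2=3l^3/(128\pi^2)$.

Let $D=\sum_j\xi_jT_{I_j}$, where the $I_j$ partition $[u_0,u_1]$ and $|\xi_j|\le1$. For $|v|\le2$, the distribution function $U+vD$ belongs to $\mathcal P$ and maps $[u_0,u_1]$ onto itself. Put $J(v)=\kappa(U+vD)+\kappa(U-vD)$. By (2), for $v\in[0,2]$,
$$J'(v)=-\int D(y)\big\{\sigma(y+vD(y))-\sigma(y-vD(y))\big\}\,dy\le-2c_2v\int D^2 .\tag{6}$$

**Step 3: A bound with constant effects.** Suppose $v\in[0,1]$ and $h(U+vD)=h(U-vD)=z$. We claim that the minimax error is at least of order
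$$(v\epsilon+\epsilon^2)\int D^2 .\tag{7}$$

Let $D_0=T_{[u_1,1]}$ and $\beta(r)=\kappa(U+rD_0)-\kappa(U)$ for $|r|\le1$. This function is concave, vanishes at zero, and has derivative at most $-c_3$, where $c_3=\sigma(u_1)\int D_0>0$. Set
$$t=\epsilon\min\{1,c_3/\sigma(1)\},\qquad\alpha_\pm=\kappa(U\pm(v+t)D)-\kappa(U\pm vD).$$
We have $|\alpha_\pm|\le\sigma(1)t\le c_3\epsilon$. The function $\beta(-r)-\beta(r)$ is odd with slope at least $2c_3$. So some $r$ with $|r|\le\epsilon$ satisfies
$$\alpha_++\beta(r)=\alpha_-+\beta(-r).\tag{8}$$

Consider two configurations, each with equally likely types $+$ and $-$.

- In the first, both arms have law $U\pm vD$.
- In the second, arm 0 has law $U\pm vD$ and arm 1 has law $U\pm\{(v+t)D+rD_0\}$.

Every mixture equals $U$. Every law is within $d_\infty$-distance $\epsilon$ of one of $U\pm vD$, so its nuisance vector is within $\epsilon$ of $z$.

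The first configuration has zero effect. In the second, $D$ and $D_0$ live on intervals with disjoint interiors, so by (2) the two type effects are the two sides of (8). Their common value equals their average. Since $\beta(r)+\beta(-r)\le0$, inequality (6) bounds this average above by
$$\tfrac12\{J(v+t)-J(v)\}\le-\tfrac{c_2}2(2vt+t^2)\int D^2 .$$
Lemma 1 now gives (7).

**Step 4: Choosing $D$.** First take $v=0$ and $D=T_{[u_0,u_1]}$. The hypothesis of Step 3 holds trivially, and (7) gives the term $\epsilon^2$.

Next divide $[u_0,u_1]$ into $2(m+1)$ equal intervals. Apply Lemma 2, with $M=m+1$, to
$$\xi\mapsto(h,\kappa)\Big(U+\sum_j\xi_jT_{I_j}\Big).$$
We obtain $D$ with
$$h(U+D)=h(U-D),\qquad\kappa(U+D)=\kappa(U-D),\qquad\int D^2\gtrsim m^{-2}.$$
With $v=1$, (7) gives the term $\epsilon/m^2$.

Finally, suppose $h$ is of moment type. Convexity of its level sets gives $h(U)=h(U\pm D)$. Compare the configuration in which all laws are $U$ with the one in which arm 0 has law $U$ and arm 1 has laws $U\pm D$ with equal probability. Their nuisances and mixtures coincide. The second has constant effect $\frac12\{J(1)-J(0)\}\le-\frac{c_2}2\int D^2$. Lemma 1 gives the term $m^{-2}$, even when $\epsilon=0$. ∎

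### A.4 Proof of Theorem 3

We prove both inequalities with $O(\zeta)$ in place of $\zeta$, for small $\zeta$, which suffices.

**Lower bound.** We may assume $w_m>3\zeta$ and $\epsilon>0$.

By equicontinuity, choose $N$ so that every $g_F$ varies by at most $\zeta$ on each of $N$ equal bins. Let $\bar g_F$ be the step function of bin averages. Choose $\beta\in(0,1)$ so that $d_1(F,G)\le3\beta$ implies $\|g_F-g_G\|_\infty\le\zeta$. Put $\epsilon_0=\beta/(2N)$. None of these choices depends on the nuisance system.

Write $F^\beta=(1-\beta)F+\beta U$. Its density is at least $\beta/2$ away from both $1/B$ and $B$, and $d_1(F^\beta,F)\le2\beta$.

*Finding laws with nearly equal nuisances.* Fix $h\in\mathcal H_m^1$ and $\epsilon\le\epsilon_0$. The map $\mathsf E(F)=h(F^\beta)$ is an admissible encoder. Cover the closure of its range by finitely many open cubes of radius $\zeta\epsilon$.

Suppose each cube $S$ had a step function $v_S$ with $[\bar g_F-v_S]\le w_m-2\zeta$ whenever $\mathsf E(F)\in S$. Averaging the $v_S$ with a continuous partition of unity would give a decoder with error at most $w_m-\zeta$. This contradicts Definition 5, so some cube, with center $z$, has no such step function.

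Modulo constants, the step functions form a finite-dimensional normed space, whose closed balls are compact. There are therefore finitely many laws $F_i$ with $|h(F_i^\beta)-z|_\infty\le\zeta\epsilon$ and
$$\min_v\max_i\,[\bar g_{F_i}-v]>w_m-2\zeta .$$

*Dualizing.* The left side is the distance from $(\bar g_{F_i})_i$ to the diagonal subspace. The dual of $[\cdot]$ is the $L^1$ norm on step densities of total mass zero. By Hahn–Banach, there are signed measures $\nu_i$ with such densities for which
$$\sum_i\nu_i=0,\qquad\sum_i\|\nu_i\|_1=1,\qquad\sum_i\int g_{F_i}\,d\nu_i=\sum_i\int\bar g_{F_i}\,d\nu_i>w_m-2\zeta .$$

*Building the configurations.* Discard any zero $\nu_i$. Put $\pi_i=\|\nu_i\|_1$, $t=(1-\zeta)\epsilon$, and
$$F_i^\pm=F_i^\beta\pm t\nu_i/\pi_i .$$
The density of $\nu_i/\pi_i$ is bounded by $N$, and $tN\le\beta/2$, so $F_i^\pm\in\mathcal P$. Moreover, $|h(F_i^\pm)-z|_\infty\le\epsilon$ and $\sum_i\pi_iF_i^+=\sum_i\pi_iF_i^-$.

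The segment from $F_i^-$ to $F_i^+$ lies within $d_1$-distance $3\beta$ of $F_i$. By (1),
$$\sum_i\pi_i\{\kappa(F_i^+)-\kappa(F_i^-)\}\ge2t(w_m-3\zeta).$$
In one configuration, give arm 1 the laws $F_i^+$ and arm 0 the laws $F_i^-$. In the other, exchange the arms. The effects are opposite, so Lemma 1 gives $R_m^1\ge2(1-\zeta)(w_m-3\zeta)\epsilon$.

**Upper bound.** The idea is to cover $\mathcal P$ by regions on which $\kappa$ is a known linear functional plus a remainder with Lipschitz constant close to $w_m$. The data estimate the linear part, and a magnified nuisance supplies the remainder. To switch between regions without losing the Lipschitz bound, we store the remainder on a long curve inside a small square.

**Lemma 3.** *For any $T,\varrho,\zeta>0$, there are a curve $c:[-T,T]\to[-\varrho,\varrho]^2$ that is 1-Lipschitz for $|\cdot|_\infty$, a measurable map $c^\dagger:\mathbb R^2\to[-T,T]$, and $\eta_0>0$, such that*
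$$|c^\dagger(z)-t|\le(1+\zeta)|z-c(t)|_\infty\quad\text{whenever }|z-c(t)|_\infty\le\eta_0 .$$

*Proof.* Take a sufficiently long simple $C^1$ spiral in the square, parametrized so that $|c'|_\infty=1$. Choose $\delta>0$ so that $c'$ changes by at most $\zeta/(1+\zeta)$ over distances up to $\delta$. By injectivity and compactness, choose $\eta_0$ so that $|c(t)-c(t')|_\infty\le2\eta_0$ implies $|t-t'|\le\delta$.

Given $z$, let $t_0$ be the smallest parameter of a nearest point on the curve, and let $j$ be the first coordinate with $|c_j'(t_0)|=1$. On $I=[t_0-\delta,t_0+\delta]\cap[-T,T]$, the function $c_j$ is monotone with absolute slope at least $1/(1+\zeta)$. Define $c^\dagger(z)\in I$ by projecting $z_j$ onto the interval $c_j(I)$ and inverting $c_j$.

If $|z-c(t)|_\infty\le\eta_0$, then $t\in I$. The projection does not increase the distance to $c_j(t)$, and the claim follows. ∎

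*Step 1: Local linearizations.* Choose an encoder and decoder with error less than $w_m+\zeta$. The encoder is bounded, being uniformly continuous on a bounded convex set. Its coordinates are therefore uniform limits, as $M\to\infty$, of the Lipschitz functions $\inf_G\{\mathsf E_j(G)+Md_1(F,G)\}$. The decoder is uniformly continuous on bounded sets. After approximating and rescaling, we may thus assume that $\mathsf E\in\mathcal H_m^1$, with error still at most $w_m+\zeta$.

Choose $\delta>0$ so that $[\mathsf D(z)-\mathsf D(z')]\le\zeta$ whenever $z\in\mathsf E(\mathcal P)$ and $|z-z'|_\infty\le\delta$. For $i=0,\dots,m$, let grid $i$ consist of the cubes of side $\delta$ shifted by $i\delta/(m+1)$ in every coordinate. Put $\delta_0=\delta/(4(m+1))$.

Each coordinate of a point of $\mathbb R^m$ is closer than $2\delta_0$ to the walls of at most one grid. There are $m$ coordinates and $m+1$ grids. Hence every point is at least $2\delta_0$ from all walls of some grid.

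For each of the finitely many cubes $S$ that meet $\mathsf E(\mathcal P)$, let $g_S$ be the decoder's value at the center of $S$. Define
$$r_S(F)=\kappa(F)-\int g_S\,dF,\qquad\bar w=w_m+2\zeta .$$
If $\mathsf E(F)\in S$, then $[g_F-g_S]\le\bar w$. By (1), $r_S$ is $\bar w$-Lipschitz along any segment whose encoded image stays in $S$.

*Step 2: The nuisances.* Apply Lemma 3 with $\varrho=\zeta\delta_0$ and $T>\max_S\sup_F|r_S(F)|/\bar w$. Let $\chi_i(z)$ be the distance from $z$ to the walls of grid $i$, divided by $\delta_0$ and capped at one. Define
$$H_i(F)=\chi_i(\mathsf E(F))\;c\big(r_S(F)/\bar w\big)\in\mathbb R^2,$$
where $S$ is the cube of grid $i$ containing $\mathsf E(F)$. On a wall, $H_i(F)=0$.

Along a segment in $\mathcal P$, this function is continuous and vanishes at the walls. Elsewhere it is locally Lipschitz with constant $1+\varrho/\delta_0=1+\zeta$. It is therefore $(1+\zeta)$-Lipschitz on $\mathcal P$. Let $C_\kappa>0$ be a Lipschitz constant of $\kappa$. Then
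$$h=\Big(\mathsf E,\ \frac{H_0}{1+\zeta},\dots,\frac{H_m}{1+\zeta},\ \frac\kappa{C_\kappa}\Big)\in\mathcal H^1_{3m+3}.$$

*Step 3: The pseudo-outcome.* From an estimate $\hat h$, undo the scalings to obtain $\hat{\mathsf E},\hat H_i,\hat\kappa$. Clip $\hat\kappa$ to $[\inf\kappa,\sup\kappa]$. Select the first grid $i$ whose walls are all at least $2\delta_0$ from $\hat{\mathsf E}$, and let $S$ be its cube containing $\hat{\mathsf E}$. Set
$$\ell(y,\hat h)=g_S(y)+\bar w\,c^\dagger(\hat H_i),$$
with $\ell=0$ if $S$ does not meet $\mathsf E(\mathcal P)$. This function is bounded.

Let $\eta=|\hat h-h(F)|_\infty$, and suppose $\eta\le\min\{\delta_0,\eta_0/(1+\zeta)\}$. Then $\mathsf E(F)\in S$ and $\chi_i(\mathsf E(F))=1$. Lemma 3 gives
$$|\mathbb E_F\ell(Y,\hat h)-\kappa(F)|=|\bar w\,c^\dagger(\hat H_i)-r_S(F)|\le(1+\zeta)^2\bar w\eta .$$
For larger $\eta$, the left side is bounded by a constant. Hence, for every $\eta$,
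$$|\mathbb E_F\ell-\kappa(F)|\le(1+\zeta)^2\bar w\eta+C\eta^2,\qquad|\mathbb E_F\ell-\hat\kappa|\le C\eta .$$
By (5) and Cauchy–Schwarz, the sample mean of (4) has expected absolute error at most
$$2(1+\zeta)^2\bar w\epsilon+C\epsilon^2+Cn^{-1/2}.$$
Taking $\epsilon_0\le\zeta/C$ completes the proof. ∎

### A.5 Proof of Theorem 4

**(a)** A law-invariant coherent risk with the Fatou property on an atomless space is monotone in convex order (Bäuerle and Müller, 2006). The representation in Section 3.2 implies the Fatou property. By a monotone coupling, it also gives
$$0\le\kappa(G)-\kappa(F)\le\Lambda(\mathbb E_GY-\mathbb E_FY)$$
whenever $G$ stochastically dominates $F$.

Suppose the density of $F$ is bounded away from $1/B$ and $B$. Let $\varphi\ge0$ be smooth with compact support in $(0,1)$. For small $t>0$, adding $t\varphi''$ to the density increases the law in convex order. Subtracting $t\varphi'$ increases it stochastically and raises its mean by $t\int\varphi$. Dividing by $t$ and letting $t\downarrow0$ in (1) gives
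$$\int g_F\varphi''\ge0,\qquad0\le-\int g_F\varphi'\le\Lambda\int\varphi .$$
Thus $g_F$ is convex with slopes in $[0,\Lambda]$. By continuity, this holds for every $F\in\mathcal P$.

Put $g=g_F/\Lambda$. For $j=0,\dots,k$, let $y_j$ minimize $g(y)+\frac12(y-2j/k)^2$ on $[0,1]$, and put $z_j=2j/k-y_j$. Then $z_j$ is a subgradient of $g$ at $y_j$, with $y_0=0$ and $y_k=1$.

The increments $y_{j+1}-y_j$ and $z_{j+1}-z_j$ have nonnegative product and sum to $2/k$. So both are nonnegative, and their product is at most $k^{-2}$. On $[y_j,y_{j+1}]$, it follows that
$$0\le g(y)-g(y_j)-z_j(y-y_j)\le k^{-2}.$$

Encode $g$ by the slopes and intercepts of these $k+1$ supporting lines. Strong convexity makes this encoding uniformly continuous in $g$. Decode by $\Lambda$ times the maximum of the lines. This gives $w_{2k+2}\le\Lambda/k^2$. For $m\ge4$, take $k=\lfloor m/2\rfloor-1\ge m/5$. For $m\le3$, use $w_m\le\Lambda/2$.

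**(b) Upper bound.** Take knots attaining $\lambda_m$. Partition $(0,1)$ into intervals $S_0,\dots,S_{m+1}$ by assigning each point to a nearest knot. Then
$$\int_{S_j}|u-u_j|\,\mu(du)\le2\lambda_m .$$
For $1\le j\le m$, let $\mathsf E_j(F)$ be the $\mu$-average of $Q_F$ on $S_j$, or zero if $\mu(S_j)=0$. This encoder is Lipschitz. With the constants $\mathsf E_0=0$ and $\mathsf E_{m+1}=1$, decode as
$$y\mapsto\sigma(0+)\,y+\sum_{j=0}^{m+1}\mu(S_j)(y-\mathsf E_j)_+ .$$

Compare this with (3), using that $Q_F$ is $B$-Lipschitz. Each of the two end cells contributes an error of at most $2B\lambda_m$. An interior cell contributes at most
$$\int_{S_j}|Q_F-\mathsf E_j|\,d\mu\le2\int_{S_j}|Q_F-Q_F(u_j)|\,d\mu\le4B\lambda_m .$$
Moreover, its contribution vanishes unless $y$ is in the interior of $Q_F(S_j)$, since otherwise $q\mapsto(y-q)_+$ is affine on that interval. These interiors are disjoint. The total error is therefore at most $8B\lambda_m$.

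**(b) Lower bound.** Let $0<\lambda<\lambda_m$. Start from $v_0=0$, and successively choose $v_{j+1}$ with $\omega(v_j,v_{j+1})=\lambda$. Since $\omega$ is continuous, this can fail only if $\omega(v_j,1)<\lambda$. Failure at a step $j\le m$ would imply $\lambda_m\le\lambda$. We thus obtain $m+1$ disjoint intervals $I_j=(v_j,v_{j+1})$.

For $\xi\in[-1,1]^{m+1}$, define $F_\xi\in\mathcal P$ by
$$Q_{F_\xi}(u)=u+\tfrac12\sum_j\xi_j\operatorname{dist}(u,I_j^c).$$
This map preserves each $I_j$. By (3), the increment of $g_{F_\xi}$ across $I_j$ equals $-\xi_j\lambda/2$ plus a term that does not depend on $\xi$.

For any encoder, Borsuk–Ulam gives a point $\xi$ on the boundary of the cube with $\mathsf E(F_\xi)=\mathsf E(F_{-\xi})$. Some $|\xi_j|$ equals one, so $[g_{F_\xi}-g_{F_{-\xi}}]\ge\lambda/2$. The two laws receive the same reconstruction, and one of them must incur an error of at least $\lambda/4$. Let $\lambda\uparrow\lambda_m$. ∎

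### A.6 Proof of Theorem 5

Let $\hat F$ be the step function equal to $\hat p_j$ on $J_j$. Then
$$\ell(y,\hat h)-\hat\kappa=\int_0^1\sigma(\hat F(t))\big(\hat F(t)-\mathbb I[y\le t]\big)\,dt .$$
By (3), the same expression with $F$ in place of $\hat F$ equals $g_F(y)-\int g_F\,dF$. The two differ by $O(\int|\hat F-F|)=O(\delta_a+1/k)$. The same bound holds for $|\hat\kappa-\kappa(F)|$. Hence $\|\psi-\psi^*\|\lesssim\epsilon_n+1/m_n\to0$ on the event in the theorem.

Fix a fold and condition on its training data. By Theorem 1 and the boundedness of $\phi$, the mean of $\phi(X)(\psi-\psi^*)$ is $O(\epsilon_n^2+\epsilon_n/m_n^2)=o(n^{-1/2})$. Its variance tends to zero. By Chebyshev's inequality, its average over the fold is $o_p(n^{-1/2})$.

There are finitely many folds, and the empirical Gram matrix converges to an invertible limit. So $\hat\gamma$ differs by $o_p(n^{-1/2})$ from the least squares coefficient of $\psi^*$ on $\phi(X)$. Since $\psi^*$ is bounded and $\mathbb E[\psi^*\mid X]=\mathrm{CDTE}(X)$, the central limit theorem for least squares gives the result. ∎

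## B PRACTICAL CONSIDERATIONS AND LIMITATIONS

The results are theoretical, and we report no experiments. They take the nuisance accuracy $\epsilon$ as given. Whether it is achievable depends on how the chosen nuisances vary with the covariates. The count $m$ measures the dimension of the nuisance predictions and need not equal the cost of fitting them.

Theorem 2 is uniform in $n$, $\epsilon$ and $m$. Theorem 3 covers many more statistics, but it is a first-order statement as $\epsilon\to0$ with $m$ fixed, uses the normalization $p=1$, and changes $m$ to $3m+3$. Its construction establishes attainability and is not intended for practice. We do not know whether the change in $m$ can be removed, or whether the uniform upper bound of Theorem 2 extends to all bounded spectra.

Finally, we assume bounded outcomes with densities bounded above and below. Quantiles have discontinuous influence functions and fall outside Definition 1, so the conditional quantile treatment effect is not covered.
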